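\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\As}{A_\star}
\newcommand{\Bs}{B_\star}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\nuc}{\mathrm{nuc}}
\newcommand{\He}{^{\mathsf H}}
\newcommand{\rank}{\operatorname{rank}}

\title{Identification of Linear Systems from Snapshots:\\
An Exact Convex Reformulation and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Madani, Ashraphijuo, Kheirandishfard and Atamt\"urk test their parabolic relaxation on a non-convex quadratically-constrained problem: recover a linear system with $n$ states and $m$ inputs from its inputs and a few snapshots of one state trajectory. We ask how many snapshots determine the system, and whether the non-convexity is essential. For every controllable system, every choice of $n+m+2$ snapshot times and almost every input, we show that the solution is unique and is returned by a system of linear equations of polynomial size. With one snapshot fewer and $\nu$ unobserved states, a generic instance has exactly $\binom{n+\nu}{n}$ complex solutions. Next, for marginally stable systems with Gaussian inputs over a horizon $T$, we show that $O((n+m)\log^2T)$ well-separated noisy snapshots and one convex program give an error proportional to the noise, with a constant that does not depend on the gaps.
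\end{abstract}

\section{Introduction}

We study the recovery of the matrices of a system $x[t+1]=Ax[t]+Bu[t]$ when every input is known but the state is recorded only at certain times. The products of $A$ with the unrecorded states make this a non-convex quadratically-constrained quadratic program (QCQP). Madani et al.\ \cite{part2} use it as the large-scale case study for the parabolic relaxation of \cite{part1}. They report that semidefinite programming (SDP) relaxation is intractable on their instances, while their sequential algorithm consistently finds the ground truth. They do not ask when the snapshots determine the ground truth, or whether one convex problem can return it. We answer both questions.

When consecutive states are recorded, the problem is linear, and $[A\;B]$ is obtained from a right inverse of the state-input data matrix \cite{willems,depersis}. This remains true for fragments of a trajectory \cite{vanwaarde}, but gives nothing if no two snapshots are adjacent.

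One approach to missing samples is optimization, through maximum likelihood \cite{isaksson}, structured low-rank approximation \cite{usevich} or nuclear norm heuristics \cite{liu}. Recent work also treats trajectories seen through subsets of the coordinates \cite{gong} and statistical estimation of structured systems from incomplete observations \cite{tyagi}.

The approach closest to ours consists of exact algebraic methods. If every $d$-th state is recorded, one may identify the lifted model with coefficients $A^d,A^{d-1}B,\dots,B$ and then extract $(A,B)$ \cite{li,ding}. This regression needs $n+md+1$ snapshots. More general patterns can be handled through the fully observed submatrices of a Hankel matrix \cite{markovsky,alsalti}, provided that suitable local patterns recur often enough. To our knowledge, no earlier method is guaranteed for arbitrary snapshot times with a number of snapshots independent of the gaps.

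Our first result replaces the QCQP by a system of linear equations and characterizes when the replacement succeeds. The second shows that it succeeds with any $n+m+2$ snapshots, for every controllable system and almost every input. The third counts the solutions when one snapshot is removed, and shows that the threshold is sharp. The fourth gives stable recovery from noisy snapshots. Finally, we show that the parabolic algorithm is locally exact on these problems but can fail globally.

Several ingredients have classical sources. Building solutions of a matrix equation from eigenvectors is standard \cite{potter,glr}, and leads to binomial counts for monic matrix equations \cite{fuchs}. The use of a rank condition at every frequency, with one measurement more than the dimension, parallels subspace methods in signal processing \cite{schmidt,feng}. Deriving general position from monodromy follows \cite{harris}. The noise analysis needs a bounded analytic right inverse of a matrix function. In the worst case its norm is exponential in the number of rows \cite{treil}. In the spirit of smoothed analysis \cite{sankar}, Lemma~\ref{lm:corona} shows that a constant Gaussian perturbation removes this growth for moderately wide matrices.

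\subsection{Notations}

The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_\Fr$ and $\|\cdot\|_\nuc$. We write $(\cdot)^\top$ for the transpose, $(\cdot)\He$ for the conjugate transpose and $e_i$ for the standard basis vectors. A polynomial matrix is written $F(z)=\sum_iz^iF_i$, and $\|F\|_\infty\triangleq\max_{|z|=1}\|F(z)\|_2$. ``Almost every'' refers to Lebesgue measure, and $C$ denotes absolute constants. The controllability index of a controllable pair $(A,B)$ is the least $\ell$ with $\rank[B,AB,\dots,A^{\ell-1}B]=n$.

\section{Theoretical Results}

The results are phrased in terms of two polynomial matrices, the \emph{snapshot matrix} and the \emph{trajectory matrix}, which we define first.

\subsection{Preliminaries}

Let $n,m\ge1$ and $p\triangleq n+m$. The snapshot times are $\Kc=\{0=t_0<t_1<\dots<t_N=T\}$, so there are $N+1$ snapshots. The remaining times form a set $\Uc$ of size $\nu\triangleq T-N$. The $j$-th \emph{window} is $W_j\triangleq\{t_{j-1},\dots,t_j-1\}$. Its length is $d_j$, and $d\triangleq\max_jd_j$. Given $u[0],\dots,u[T-1]\in\R^m$ and $\{x[t]\in\R^n\}_{t\in\Kc}$, the problem of \cite[Section 3.3]{part2} is
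\begin{equation}\label{qcqp}
\text{find}\quad A,\ B,\ \{x[t]\}_{t\in\Uc}\qquad\text{subject to}\quad x[t+1]=Ax[t]+Bu[t],\quad 0\le t<T.
\end{equation}
The pair $(A,B)$ determines the unknown states, so we speak of \emph{feasible pairs}. Unless stated otherwise, the data come from a real ground truth $(\As,\Bs)$.

\begin{definition}[Snapshot Matrix]
Let $P(z)$ be the $p\times N$ polynomial matrix whose $j$-th column is
\[
\begin{bmatrix}z^{d_j}x[t_{j-1}]-x[t_j]\\[1mm] \sum_{t\in W_j}z^{t_j-1-t}u[t]\end{bmatrix},
\qquad\text{and let}\qquad
M_{A,B}(z)\triangleq\begin{bmatrix}zI_n-A&-B\\0&I_m\end{bmatrix}.
\]
\end{definition}

The matrix $P$ contains only known data, and $M_{A,B}$ is affine in $(A,B)$. For an integer $L\ge0$, we propose to replace \eqref{qcqp} by
\begin{equation}\label{lin}
\text{find}\quad A,\ B,\ R_0,\dots,R_L\in\R^{N\times p}\qquad\text{subject to}\quad P(z)R(z)=M_{A,B}(z),
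\end{equation}
where $R(z)=\sum_{i=0}^Lz^iR_i$. Equating coefficients turns \eqref{lin} into a system of linear equations. It needs no initial point and no penalty parameter.

\begin{definition}[Trajectory Matrix]
Let $\xi[t]\triangleq(x[t];u[t])\in\R^p$ along the true trajectory. Let $Q(z)$ be the $p\times N$ polynomial matrix whose $j$-th column is $\sum_{t\in W_j}z^{t_j-1-t}\xi[t]$. The experiment is \emph{fully exciting} if $\rank Q(z)=p$ for every $z\in\C$.
\end{definition}

If all states are recorded, then $Q$ is constant and this is the usual rank condition \cite{willems,depersis}.

Suppose next that each snapshot carries an error of Euclidean norm at most $\sigma>0$, and let $\hat P$ be the snapshot matrix of the corrupted data. We then solve
\begin{equation}\label{sdp}
\underset{A,\,B,\,R_0,\dots,R_L}{\text{minimize}}\quad\|\hat PR-M_{A,B}\|_\infty+2\sigma\sqrt N\,\|R\|_\infty .
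\end{equation}
This problem is convex. By the bounded real lemma, it is an SDP of size polynomial in $p$, $T$ and $L$.

\subsection{Statement of Theorems}

All proofs are collected in Section~\ref{sec:proofs}. The first theorem says that \eqref{lin} never returns a wrong answer, and determines when it returns one.

\begin{theorem}\label{thm:lin}
Let $L\ge\nu$. Problem \eqref{lin} is solvable if and only if the experiment is fully exciting. In that case every solution of \eqref{lin} has $(A,B)=(\As,\Bs)$, and \eqref{qcqp} has no other feasible pair, real or complex.
\end{theorem}

Thus, for rational data, a fully exciting instance is solved in polynomial time, together with a certificate of uniqueness. Full excitation needs few snapshots, wherever they are placed.

\begin{theorem}\label{thm:upper}
Let $(\As,\Bs)$ be any controllable pair, $x[0]$ any initial state, and $\Kc$ any set of at least $n+m+2$ snapshot times. Then the experiment is fully exciting for almost every input sequence.
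\end{theorem}

One snapshot fewer changes the picture.

\begin{theorem}\label{thm:lower}
Fix $\Kc$. The following hold for almost every $(\As,\Bs,x[0],u)$.
\begin{enumerate}
\item[(i)] If $|\Kc|=n+m+1$, then $\det P$ has $n+\nu$ distinct roots, and $(A,B)\mapsto\operatorname{spec}A$ is a bijection from the complex feasible pairs onto the $n$-element sets of roots. Hence \eqref{qcqp} has exactly $\binom{n+\nu}{n}$ complex feasible pairs. At least $\binom{\lfloor n/2\rfloor+\lfloor\nu/2\rfloor}{\lfloor n/2\rfloor}$ of them are real.
\item[(ii)] If $|\Kc|\le n+m$, then the real feasible pairs near $(\As,\Bs)$ form a manifold of dimension $n(p-N)>0$.
\end{enumerate}
\end{theorem}

In particular, when $n,\nu\ge2$, no method identifies a generic instance from fewer than $n+m+2$ snapshots. The linear system \eqref{lin} therefore succeeds as soon as identification is possible at all.

Theorem~\ref{thm:upper} says nothing about conditioning. The next theorem provides stability at the price of two logarithmic factors in the number of snapshots.

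\begin{theorem}\label{thm:noise}
Let $(\As,\Bs)$ be controllable with index $\ell$. Assume $\|S\As S^{-1}\|_2\le1$ for some invertible $S$, and let $\gamma\triangleq\|S\|_2\|S^{-1}\|_2$. Let $\kappa\ge1$ be the constant in \eqref{kappa}, which depends only on $(\As,\Bs)$. Assume that $d_j>\ell$ for all $j$ and that the inputs are independent standard Gaussian vectors. For $\alpha,\sigma\in(0,1)$, put $\Theta\triangleq\kappa\gamma T\,(p+\|x[0]\|_2+\|\Bs\|_\Fr)/\alpha$. If
\[
N\ge C\,(n+m)\log\Theta\,\log(2d),\qquad L\ge C\,d\log(\Theta/\sigma),
\]
then the following holds with probability at least $1-\alpha$. For all snapshot errors of norm at most $\sigma$, every minimizer of \eqref{sdp} satisfies
\begin{equation}\label{errbound}
\big\|[A-\As\;\;B-\Bs]\big\|_\Fr\le25\,\kappa\gamma\,\big\|[I_n\;\Bs]\big\|_\Fr\;\sigma .
\end{equation}
\end{theorem}

The bound \eqref{errbound} involves neither the gaps nor the horizon. Eigenvalues on the unit circle are allowed, so the system need not forget its past. The condition $d_j>\ell$ can always be arranged by keeping one snapshot in every $\ell+1$.

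\subsection{Sequential Parabolic Relaxation}\label{sec:par}

Problem \eqref{qcqp} has $nT$ equations in $n(p+\nu)$ unknowns. The constraint gradients can thus be linearly independent only if $N\le p$. The guarantees of \cite{part2} assume such independence, so they do not cover the range of Theorem~\ref{thm:upper}.

Let $Y$ collect $A$ and the unknown states, and let $r[t]\triangleq x[t+1]-Ax[t]-Bu[t]$. The relaxation in \cite[Section 3.3]{part2} has one auxiliary variable for each $\|A^\top e_k\|_2^2$ and one for each $\|x[t]\|_2^2$ with $t\in\Uc$. Let $\mu_k$ and $\mu'_t$ be the amounts by which these variables exceed the squared norms. The parabolic inequalities become
\[
\mu_k\ge0,\qquad\mu'_t\ge0,\qquad\mu_k+\mu'_t\ge2|r_k[t]|,\qquad 1\le k\le n,\ t\in\Uc.
\]
Let $\varphi(Y,B)$ be the least value of $\sum_k\mu_k+\sum_t\mu'_t$ under these constraints. One round of the sequential algorithm, centered at $\check Y$, is the convex problem
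\begin{equation}\label{round}
\underset{Y,\,B}{\text{minimize}}\quad\varphi(Y,B)+\|Y-\check Y\|_\Fr^2\qquad\text{subject to}\quad r[t]=0,\quad t\in\Kc\setminus\{T\}.
\end{equation}
Its solution is the next center. The experiments of \cite{part2} start from $\check A=I_n$ and $\check x[t]=0$.

\begin{theorem}\label{thm:par}
(i) If the experiment is fully exciting and $\check Y$ is close enough to the true value $Y_\star$, then $(Y_\star,\Bs)$ is the unique solution of \eqref{round}.

(ii) Let $n=m=1$ and $N\ge3$, and let all windows have the same even length. There is a nonempty open set of $(\As,\Bs,x[0],u)$ with $\As<0$ on which every iterate from the above starting point has $A>1/2$.
\end{theorem}

By Theorems~\ref{thm:lin} and~\ref{thm:upper}, problem \eqref{lin} solves almost every instance in that open set.

\subsection{Proofs}\label{sec:proofs}

For a real or complex pair $(A,B)$ and a polynomial matrix $F$ with $p$ rows, define the left evaluation
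\[
\pi_{A,B}(F)\triangleq\sum_iA^i\,[I_n\;B]\,F_i .
\]
The first lemma expresses feasibility through this map.

\begin{lemma}\label{lm:eval}
We have
\begin{equation}\label{rules}
\pi_{A,B}(FR)=\sum_iA^i\,\pi_{A,B}(F)\,R_i,\qquad\pi_{A,B}(M_{A',B'})=[A-A'\;\;B-B'].
\end{equation}
A pair is feasible if and only if $\pi_{A,B}(P)=0$. In that case $P$ is the product of $M_{A,B}$ and the trajectory matrix of that pair. In particular, $P=M_{\As,\Bs}Q$.
\end{lemma}

\begin{proof}
Both identities in \eqref{rules} follow by expanding. The $j$-th column of $\pi_{A,B}(P)$ is
\[
A^{d_j}x[t_{j-1}]+\sum_{t\in W_j}A^{t_j-1-t}Bu[t]-x[t_j].
\]
It vanishes exactly when the dynamics carry one snapshot to the next. Along a feasible trajectory,
\[
\sum_{t\in W_j}z^{t_j-1-t}\big((zI_n-A)x[t]-Bu[t]\big)=\sum_{t\in W_j}z^{t_j-1-t}\big(zx[t]-x[t+1]\big)=z^{d_j}x[t_{j-1}]-x[t_j],
\]
which is the claimed factorization.
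\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Let $(A,B,R)$ solve \eqref{lin}, and let $(A',B')$ be any complex feasible pair. By Lemma~\ref{lm:eval},
\[
0=\pi_{A',B'}(PR)=[A'-A\;\;B'-B].
\]
So $(A,B)=(\As,\Bs)$ is the only feasible pair. Moreover, $M_{\As,\Bs}QR=M_{\As,\Bs}$ and $\det M_{\As,\Bs}\not\equiv0$. Hence $QR=I_p$, and the experiment is fully exciting.

Conversely, suppose that $Q(z)$ has rank $p$ everywhere. Its Smith form is then $[I_p\;0]$, so it has a real polynomial right inverse $R$, and $PR=M_{\As,\Bs}$. It remains to reduce the degree to $\nu$.

Let $c(z)$ be a column of $R$. The coefficients $y_s=\sum_iQ_ic_{s-i}$ of $Qc$ are the outputs of a linear filter with inputs $c_s$. Its state at time $s$ consists of the numbers $(c_{s-i})_j$ with $1\le j\le N$ and $1\le i<d_j$, so it lies in $\R^\nu$. Let $Z_k$ be the subspace of states that can be steered to zero in $k$ steps with zero output. These subspaces increase with $k$, and $Z_{k+1}$ is obtained from $Z_k$ by a rule independent of $k$. They are therefore constant for $k\ge\nu$. Since $c$ is a polynomial and $y_s=0$ for $s\ge1$, the state at time $1$ lies in some $Z_k$, hence in $Z_\nu$. We may thus keep $c_0$ and replace the other coefficients by $\nu$ new ones without changing $Qc$.
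\end{proof}

The next lemma contains Theorem~\ref{thm:upper}.

\begin{lemma}\label{lm:dim}
Let $(\As,\Bs)$ be controllable and let $x[0]$ be arbitrary.
\begin{enumerate}
\item[(i)] If $N\ge p+1$, then almost every input gives $\rank Q(z)=p$ for all $z\in\C$.
\item[(ii)] If $N\ge p$ and $\lambda\in\C$ is fixed, then almost every input gives $\rank Q(\lambda)=p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Allow complex inputs $u\in\C^{mT}$. For $v=(w;b)\in\C^p$ we have
\[
v^\top\xi[t]=w^\top\As^tx[0]+\sum_{s=0}^th_su[t-s],\qquad h_0\triangleq b^\top,\quad h_s\triangleq w^\top\As^{s-1}\Bs\quad(s\ge1).
\]
Let $V_k\triangleq\{v:h_0=\dots=h_{k-1}=0\}$, with $V_0=\C^p$. For $k\ge1$, the dimension of $V_k$ is $n-\rank[\Bs,\dots,\As^{k-2}\Bs]$. By controllability, these ranks increase strictly until they reach $n$. Hence $V_{n+1}=\{0\}$ and $\dim V_k\le p-k$ for $0\le k\le n$.

Fix $z$ and $v\in V_k\setminus V_{k+1}$. The $j$-th entry of $v^\top Q(z)$ is an affine function of $u$. If $j>k$, then $t_j-1-k\ge0$. The entry then contains the nonzero term $h_ku[t_j-1-k]$ and no later input. These $N-k$ entries thus have linearly independent linear parts. Consequently, the set
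\[
\big\{(z,[v],u)\in\C\times\mathbb P(V_k)\times\C^{mT}:\ v\notin V_{k+1},\ v^\top Q(z)=0\big\}
\]
has dimension at most
\[
1+(p-k-1)+(mT-N+k)=mT+p-N.
\]
If $N\ge p+1$, the projections of these $n+1$ sets to $\C^{mT}$ lie in a proper algebraic subset, whose real points have measure zero. This proves (i). Fixing $z=\lambda$ lowers the bound by one and proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lm:dim}(i) with $N=|\Kc|-1$.
\end{proof}

To count solutions, we need the derivative of the constraints and a supply of snapshot matrices with prescribed determinant.

\begin{lemma}\label{lm:jac}
The derivative of $[A\;B]\mapsto\pi_{A,B}(P)$ at the ground truth is $J(\Delta)=\sum_i\As^i\Delta Q_i$. It is injective if $\rank Q(\lambda)=p$ for every eigenvalue $\lambda$ of $\As$.
\end{lemma}

\begin{proof}
Lemma~\ref{lm:eval} gives $\pi_{A,B}(P)=\sum_iA^i[A-\As\;\;B-\Bs]Q_i$, and the formula follows. Choose $V$ so that $V\As V^{-1}$ is upper triangular with diagonal $\lambda_1,\dots,\lambda_n$. For $\Delta\ne0$, let $y$ be the last nonzero row of $V\Delta$, in position $k$. Row $k$ of $VJ(\Delta)$ is $yQ(\lambda_k)\ne0$.
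\end{proof}

\begin{lemma}\label{lm:section}
Let $N=p$. For arbitrary complex data, $\deg\det P\le n+\nu$. There is an affine map that assigns to every polynomial $f$ of degree at most $n+\nu$ a data set with $\det P=(-1)^{N-1}f$.
\end{lemma}

\begin{proof}
In column $j$, the state entries have degree at most $d_j$ and the $m$ input entries have degree at most $d_j-1$. So $\deg\det P\le T-m=n+\nu$.

Put $k_j\triangleq d_j$ for $2\le j\le n+1$ and $k_j\triangleq d_j-1$ for $j>n+1$. Take $x[t_j]=e_j$ for $1\le j\le n$, and let all other snapshots be zero. The first $m-1$ input channels can be chosen so that, for every $i<N$, row $i$ of $P$ has $-1$ in column $i$, has $z^{k_{i+1}}$ in column $i+1$, and vanishes elsewhere. The last row consists of arbitrary polynomials $c_j$ of degree less than $d_j$.

Let $E_j\triangleq k_{j+1}+\dots+k_N$. The first $N-1$ rows annihilate the vector $(z^{E_j})_j$, whose last entry is $1$. Therefore
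\[
\det P=(-1)^{N-1}\sum_jz^{E_j}c_j(z).
\]
We have $E_N=0$, $E_{j-1}\le E_j+d_j$ and $E_1+d_1-1=T-m$. So each monomial of degree at most $T-m$ occurs in some term, and we assign each coefficient of $f$ to one such term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N=p$. We proceed in three steps.

\emph{Step 1: generic systems produce generic data.} Let $\Phi$ be the polynomial map that sends $(A,B,x[0],u)$ to the data $(x[t_1],\dots,x[t_N],x[0],u)$. Its source and target have equal dimension. The equations $\pi_{A,B}(P)=0$ are block triangular in $x[t_1],\dots,x[t_N]$, with diagonal blocks $-I_n$. So the derivative of $\Phi$ is invertible whenever $J$ is. By Lemmas~\ref{lm:dim}(ii) and~\ref{lm:jac}, this holds almost everywhere. Hence the complex image of $\Phi$ contains an open set, and the preimage of a proper algebraic set is a proper algebraic set. It suffices to establish the bijection for complex data outside such a set.

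\emph{Step 2: solutions and roots.} Let $\Omega$ be the set of complex data for which $\det P$ has $n+\nu$ distinct roots $\lambda_k$. It is Zariski open, and nonempty by Lemma~\ref{lm:section}. Each root is simple, so the left kernel of $P(\lambda_k)$ is spanned by one vector $(w_k;b_k)$.

Suppose that $(A,B)$ is feasible. By Lemma~\ref{lm:eval}, $\det(zI_n-A)$ divides $\det P$, so the spectrum of $A$ is a set of $n$ distinct roots. If $w^\top A=\lambda w^\top$, then $(w;B^\top w)$ is a left null vector of $M_{A,B}(\lambda)$, and hence of $P(\lambda)$. Thus
\begin{equation}\label{eig}
w_k^\top A=\lambda_kw_k^\top,\qquad w_k^\top B=b_k^\top
\end{equation}
for these $n$ roots, and their vectors $w_k$ are independent. Conversely, for any $n$ roots with independent $w_k$, the equations \eqref{eig} define a unique pair. It is feasible because $w_k^\top\pi_{A,B}(P)=(w_k;b_k)^\top P(\lambda_k)=0$.

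\emph{Step 3: generically, any $n$ of the $w_k$ are independent.} Let $\tilde\Omega$ consist of the data in $\Omega$ together with an ordering of the roots. This is a finite unramified covering of the connected smooth variety $\Omega$. Every permutation of the roots is realized by a loop of monic square-free polynomials of degree $n+\nu$, and Lemma~\ref{lm:section} carries that loop into $\Omega$. So $\tilde\Omega$ is connected and smooth, hence irreducible.

The points of $\tilde\Omega$ at which $w_1,\dots,w_n$ are dependent form an algebraic subset. It is proper: by Step 1 some data in $\Omega$ have a feasible pair, and Step 2 then gives $n$ independent vectors. The image of this subset in $\Omega$ therefore has lower dimension. Outside that image, the first $n$ vectors are independent in every ordering. This proves the bijection.

For real data, conjugating a feasible pair conjugates its spectrum. So the pair is real exactly when its spectrum is closed under conjugation. The spectrum of $\As$ contains $\lfloor n/2\rfloor$ disjoint two-element sets closed under conjugation, plus one real root if $n$ is odd. The other $\nu$ roots contain $\lfloor\nu/2\rfloor$ such sets. Any $\lfloor n/2\rfloor$ of all these sets, together with the extra real root if there is one, give a real pair. This completes (i).

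For (ii), append $p-N$ windows. The map $J$ of the longer experiment is bijective almost everywhere, so the map $J$ of the original experiment is surjective. The implicit function theorem gives the claim.
\end{proof}

The noise analysis uses three published facts.
\begin{enumerate}
\item[(F1)] \emph{Matrix Fej\'er--Riesz theorem} \cite{dritschel}. A matrix trigonometric polynomial that is positive definite on the unit circle equals $W\He W$ there, for a polynomial matrix $W$ that is invertible on the closed unit disc. The factor is unique if $W(0)$ is required to be positive definite, and is then real for real data.
\item[(F2)] \emph{Gaussian matrices} \cite{davidson,halko}. Let $G$ be a $p\times N$ standard Gaussian matrix with $p\le N$, and let $s>0$. For a fixed real matrix $Y$, we have $\|GY\|_2\le\|Y\|_\Fr+(\sqrt p+s)\|Y\|_2$ with probability at least $1-e^{-s^2/2}$. All singular values of $G$ are within $\sqrt p+s$ of $\sqrt N$ with probability at least $1-2e^{-s^2/2}$.
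\item[(F3)] \emph{Von Neumann's inequality with matrix coefficients} \cite{paulsen}. If $\|A\|_2\le1$, then $\|\sum_iF_i\otimes A^i\|_2\le\|F\|_\infty$ for every polynomial matrix $F$.
\end{enumerate}

The following lemma is the main step. The idea is to suppress $F$ by an analytic matrix that stays close to the identity in nuclear norm, so that $G$ barely notices it.

\begin{lemma}\label{lm:corona}
Let $F$ be a fixed real $p\times N$ polynomial matrix of degree at most $d$, with $\|F\|_\infty\le\Lambda$, where $d\ge1$ and $\Lambda\ge2$. Let $G$ be a $p\times N$ standard Gaussian matrix, and assume
\[
N\ge C\big(p\log\Lambda\,\log(2d)+\log(1/\alpha)\big).
\]
With probability at least $1-\alpha$, there is a matrix function $R$ with real Taylor coefficients, analytic on a neighborhood of the disc $|z|\le1+\frac1{2d}$, such that $(F+G)R=I_p$ and $\|R(z)\|_2\le3/\sqrt N$ on this disc.
\end{lemma}

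\begin{proof}
Put $\tilde F(z)\triangleq F((1+1/d)z)$. The maximum principle applied to $z^dF(1/z)$ gives $\|\tilde F\|_\infty\le e\Lambda$. It suffices to find a right inverse of $\tilde F+G$ on $|z|\le\tau$, where $\tau\triangleq1-1/(2d+2)$.

By (F1), write $I_N+\tilde F\He\tilde F=W\He W$ on the unit circle, with $W(0)$ positive definite, and let $\Psi\triangleq W^{-1}$. On the circle,
\[
\Psi\He\Psi+(\tilde F\Psi)\He(\tilde F\Psi)=I_N,\qquad|\det W|^2=\det(I_p+\tilde F\tilde F\He)\le e^k,
\]
where $k\triangleq p\log(1+e^2\Lambda^2)$. By the maximum principle and the inequality $1-y\le-\log y$, the following hold throughout the unit disc:
\begin{equation}\label{psi}
\|\Psi\|_2\le1,\qquad\|\tilde F\Psi\|_2\le1,\qquad N-\|\Psi\|_\Fr^2\le-\log|\det\Psi|^2\le k .
\end{equation}

Fix $|z|<1$ and let $X\triangleq(1-|z|^2)\Psi'(z)$. The matrices $\Psi(z)$ and $X$ are the first two Taylor coefficients of the contractive function $\zeta\mapsto\Psi\big((z+\zeta)/(1+\bar z\zeta)\big)$. Multiplication by this function is a contraction of the Hardy space $H^2$. Compressing it to polynomials of degree at most one shows that
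\[
\begin{bmatrix}\Psi(z)&0\\X&\Psi(z)\end{bmatrix}
\]
is a contraction. In particular, $\|X\|_2\le1$. Apply this matrix to $(a;\Psi\He b)$ and pair the result with $(\Psi a;b)$. Twice the real part of the pairing is at most the sum of the squared norms of these two vectors. This gives
\[
2\operatorname{Re}\,b\He Xa\le\|a\|_2^2-\|\Psi a\|_2^2+\|b\|_2^2-\|\Psi\He b\|_2^2 .
\]
Summing over the $N$ pairs of singular vectors of $X$ and using \eqref{psi} yields $\|X\|_\nuc\le k$. Also $\|I_N-\Psi(0)\|_\nuc\le k$, because $\Psi(0)$ is symmetric with eigenvalues in $(0,1]$. Integrating along a radius, we obtain for $|z|\le\tau$
\[
\|I_N-\Psi(z)\|_\nuc\le k'\triangleq k\big(1+\tfrac12\log(4d+3)\big)\le Cp\log\Lambda\,\log(2d).
\]

For a fixed such $z$, the singular value decomposition gives $I_N-\Psi(z)=Y_1Y_2\He$ with $\|Y_i\|_\Fr^2\le k'$ and $\|Y_i\|_2^2\le2$. Apply (F2) to the real and imaginary parts of $Y_1$ and $Y_2$. With probability at least $1-4e^{-s^2/2}$,
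\[
\|G(I_N-\Psi(z))G^\top\|_2\le24(k'+p+s^2).
\]
On the circle $|z|=\tau$ we have $\|\Psi'\|_2\le2d+2$. So there are at most $Cd$ points of this circle such that every value of $\Psi$ on it is within $1/32$ of its value at one of them. Take $s^2=C\log(2d/\alpha)$. By a union bound and the hypothesis on $N$, the following hold with probability at least $1-\alpha$: the displayed norm is at most $N/16$ at all these points, and $\|GG^\top/N-I_p\|_2\le1/8$. Then $\|G\|_2^2\le2N$, and the displayed norm is at most $N/8$ on the whole circle.

Now define
\[
E\triangleq\tfrac1N(\tilde F+G)\Psi G^\top=\tfrac1NGG^\top-\tfrac1NG(I_N-\Psi)G^\top+\tfrac1N\tilde F\Psi G^\top .
\]
Since $N\ge32$, we have $\|E-I_p\|_2\le\frac18+\frac18+\sqrt{2/N}\le\frac12$ on $|z|=\tau$, and hence on $|z|\le\tau$. Therefore $\Psi G^\top E^{-1}/N$ is a right inverse of $\tilde F+G$, with norm at most $2\sqrt{2/N}\le3/\sqrt N$.
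\end{proof}

The columns of $Q$ come from one trajectory and are dependent. The next lemma extracts an independent Gaussian matrix from them.

\begin{lemma}\label{lm:decouple}
Let $(\As,\Bs)$ be controllable with index $\ell$. There is a real $p\times p$ polynomial matrix $H$, depending only on $(\As,\Bs)$, such that $H^{-1}$ is a polynomial matrix of degree at most one and the following holds. Suppose that all $d_j>\ell$ and that the inputs are independent standard Gaussian vectors. With $N'\triangleq\lfloor N/2\rfloor$, the columns $1,3,\dots,2N'-1$ of $Q$ form the matrix $H(F+G)$, where $G$ is standard Gaussian, $\deg F\le d$, and $F$ is independent of $G$.
\end{lemma}

\begin{proof}
Let $b_i$ be the columns of $\Bs$. By controllability, there are integers $0\le\ell_i\le\ell$ with sum $n$ such that the vectors $\As^ab_i$, $0\le a<\ell_i$, form a basis of $\R^n$.

Consider one of the $p$ pairs $(a,i)$ with $0\le a\le\ell_i$, and one of the selected windows $j$. Starting from rest, apply the input $e_i$ at time $t_j-1-a$. Then use the least-norm inputs at times $t_j,\dots,t_j+\ell-1$ that return the state to zero. This trajectory vanishes outside windows $j$ and $j+1$. Its contribution to column $j$ of $Q$ is
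\[
h_{a,i}(z)=\Big(\textstyle\sum_{s=0}^{a-1}z^{a-1-s}\As^sb_i\,;\ z^ae_i\Big).
\]
The vectors $h_{0,i}=(0;e_i)$ and $h_{a,i}-zh_{a-1,i}=(\As^{a-1}b_i;0)$ form a constant basis of $\R^p$. So the matrix $H^\circ$ with columns $h_{a,i}$ has a polynomial inverse of degree at most one.

Let $D$ be the matrix whose columns are these $p$ input sequences on the times $t_j-1-\ell,\dots,t_j+\ell-1$. It has full column rank and does not depend on $j$. Put
\[
O\triangleq D(D^\top D)^{-1/2},\qquad H\triangleq H^\circ(D^\top D)^{-1/2}.
\]
Let $u^{(j)}$ be the actual input on these times, and let $g_j\triangleq O^\top u^{(j)}$. The time blocks of different selected windows are disjoint, and $O$ has orthonormal columns. So the $g_j$ are independent standard Gaussian vectors. They are also independent of the input $u^\perp$ obtained by subtracting $Og_j$ from each block. By linearity, column $j$ of $Q$ equals $Hg_j$ plus a polynomial of degree less than $d$ that depends only on $x[0]$ and $u^\perp$. Multiplying by $H^{-1}$ gives the claim.
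\end{proof}

The constant in Theorem~\ref{thm:noise} is
\begin{equation}\label{kappa}
\kappa\triangleq\max\Big\{1,\ \max_{|z|\le2}\|H(z)^{-1}\|_2\Big\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Take $F$ and $G$ from Lemma~\ref{lm:decouple}. Let $\Xi\triangleq\sum_{t\le T}\|x[t]\|_2+\sum_{t<T}\|u[t]\|_2$. Then $\|P\|_\infty\le2\Xi$ and $\|F\|_\infty\le\kappa\Xi+\|G\|_\Fr$. Since $\|\As^t\|_2\le\gamma$, we have $\mathbb E\|x[t]\|_2\le\gamma(\|x[0]\|_2+\sqrt T\|\Bs\|_\Fr)$. It follows that $\mathbb E(\kappa\Xi+\|G\|_\Fr)\le2\alpha\Theta^2$. By Markov's inequality, with probability at least $1-\alpha/2$,
\[
\|F\|_\infty\le4\Theta^2,\qquad\|P\|_\infty\le8\Theta^2.
\]

Conditionally on any $F$ with $\|F\|_\infty\le4\Theta^2$, apply Lemma~\ref{lm:corona} with $N'$ columns and failure probability $\alpha/2$. Multiply the resulting right inverse by $H^{-1}$ on the right, and insert zero rows for the unused windows. With probability at least $1-\alpha$ overall, we obtain an analytic $R^\infty$ with
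\[
QR^\infty=I_p,\qquad\|R^\infty(z)\|_2\le6\kappa/\sqrt N\quad\text{for }|z|\le\rho\triangleq1+\tfrac1{2d}.
\]
This event does not involve the snapshot errors.

Let $R^L$ be the Taylor polynomial of $R^\infty$ of degree $L$. Cauchy's estimates give $\|R^L-R^\infty\|_\infty\le12\kappa d\rho^{-L}/\sqrt N$. Put $\varepsilon\triangleq2\sigma\sqrt N$, so that $\|\hat P-P\|_\infty\le\varepsilon$. Since $PR^\infty=M_{\As,\Bs}$, the objective of \eqref{sdp} at $(\As,\Bs,R^L)$ is at most
\[
(\|P\|_\infty+2\varepsilon)\|R^L-R^\infty\|_\infty+2\varepsilon\|R^\infty\|_\infty\le144\kappa\Theta^3\rho^{-L}+24\kappa\sigma\le25\kappa\sigma ,
\]
by the hypothesis on $L$.

Let $(A,B,R)$ be a minimizer, and let $\Delta\triangleq PR-M_{A,B}$. Then
\[
\|\Delta\|_\infty\le\|\hat PR-M_{A,B}\|_\infty+\varepsilon\|R\|_\infty\le25\kappa\sigma.
\]
By Lemma~\ref{lm:eval},
\[
[A-\As\;\;B-\Bs]=\pi_{\As,\Bs}(\Delta)=S^{-1}\sum_i(S\As S^{-1})^i\,S[I_n\;\Bs]\,\Delta_i .
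\]
The vectorization of the sum is $\sum_i\Delta_i^\top\otimes(S\As S^{-1})^i$ applied to the vectorization of $S[I_n\;\Bs]$. By (F3), this operator has norm at most $\|\Delta\|_\infty$, and \eqref{errbound} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:par}]
On the feasible set of \eqref{round} we have $\varphi\ge2\max_{k,\,t<T}|r_k[t]|$.

(i) Let $(\dot A,\dot B,\dot x)$ lie in the kernel of the derivative of $(Y,B)\mapsto(r[t])_{t<T}$ at the ground truth. Then $\dot x[t+1]=\As\dot x[t]+[\dot A\;\dot B]\xi[t]$, with $\dot x[t]=0$ on $\Kc$. Solving this recursion over each window gives $J([\dot A\;\dot B])=0$. By Lemma~\ref{lm:jac}, the kernel is trivial. Hence there is $c>0$ such that $\varphi\ge2c\|(Y-Y_\star,B-\Bs)\|_\Fr$ at the feasible points of \eqref{round} near the ground truth. On the other hand,
\[
\|Y-\check Y\|_\Fr^2-\|Y_\star-\check Y\|_\Fr^2\ge-2\|\check Y-Y_\star\|_\Fr\|Y-Y_\star\|_\Fr.
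\]
If $\|\check Y-Y_\star\|_\Fr<c$, the ground truth is thus a strict local minimizer. By convexity it is the unique minimizer.

(ii) Fix $0<\delta<1/(2\nu)$. Consider the instance with $\As=-1$, $\Bs=0$, $x[0]=\delta$, $u[T-1]=\delta$ and all other inputs zero. All its snapshots equal $\delta$. We show that the claim holds on a small neighborhood of this instance.

Take $A=1$ and $B=0$, and set each unknown state equal to the preceding snapshot. This point is feasible for \eqref{round}. Its objective in the first round is $\nu\delta^2<\delta/2$ for the base instance, and is still below $\delta/2$ nearby. In each later round, the previous solution is feasible and has objective equal to its value of $\varphi$. So all optimal values are below $\delta/2$. Consequently, every iterate has residuals at most $\delta/4$ in absolute value, and each round changes $A$ by less than $1$.

Suppose that an iterate has $|A|\le1/2$. Accumulating the residuals over a window gives
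\[
\Big|A^dx[t_{j-1}]+B\sum_{t\in W_j}A^{t_j-1-t}u[t]-x[t_j]\Big|\le\delta/2 .
\]
For $j=N$ the sum is close to $\delta$, which forces $|B|\le2$. For $j=1$ the sum is close to $0$, so the left side is close to $(1-A^d)\delta\ge3\delta/4$. This is a contradiction. Since $A$ starts at $1$ and cannot jump over $[-1/2,1/2]$, it stays above $1/2$.
\end{proof}

\section{The Case Study Revisited}

We report no new experiments, but the theorems apply directly to the setting of \cite[Section 3.3]{part2}. There $n=16$, $m=14$, and every fourth state is recorded, for a total of $201$ snapshots and about $10^4$ unknowns. The random systems are controllable with probability one. The input is a linear state feedback plus Gaussian excitation. For a fixed system and initial state, the map from the excitation to the input sequence is an affine bijection, so the input has a density.

By Theorems~\ref{thm:lin} and~\ref{thm:upper}, the first $32$ snapshots determine the system with probability one, whereas the lifted regression needs $73$. With $32$ snapshots we have $\nu=93$. Problem \eqref{lin} then splits into $30$ linear systems with a common coefficient matrix, each involving $2914$ coefficients of $R$. With $31$ snapshots, a generic instance has
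\[
\binom{106}{16}\approx3.7\times10^{18}
\]
complex solutions, and at least $\binom{53}{8}=886{,}322{,}710$ of them are real.

By Theorem~\ref{thm:par}(i), any run of the parabolic algorithm that converges to the ground truth on these instances reaches it after finitely many rounds, in exact arithmetic. Theorem~\ref{thm:noise} assumes open-loop inputs and bounded powers of $\As$, so it does not cover this closed-loop experiment.

\section{Conclusions}

For controllable systems and almost all inputs, the identification QCQP of \cite{part2} reduces to linear equations once $n+m+2$ snapshots are available, wherever they are taken. Below this number, generic instances with $n,\nu\ge2$ have several real solutions. For marginally stable systems and well-separated snapshots, logarithmic oversampling gives a convex program whose error does not depend on the gaps. We have not determined whether specially designed inputs can save one snapshot, or whether the logarithmic factors in Theorem~\ref{thm:noise} are needed.

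\end{document}
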